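\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nin}{n_{\mathrm{in}}}
\newcommand{\nout}{n_{\mathrm{out}}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\pin}{p_{\mathrm{in}}}
\newcommand{\pout}{p_{\mathrm{out}}}

\title{Sign flips, cost gaps, and linear optimality in two-layer GCNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We simplify the proof of a theorem of Brown et al.\ on two-layer graph convolutional networks (GCNs) without bias: on suitably symmetric random graphs, the cross-entropy cost does not increase when the network is linearized, or when the linearized network's features are projected onto a subspace. First, we derive both inequalities, under the original hypotheses, from one product of two binomials and the bound $\cosh\ge1$. The proof uses no auxiliary lemma, derivative, or appeal to Jensen's inequality. Second, we read off from the same product the exact gap in each inequality and the cases of equality. Finally, we give short proofs of the two accuracy results that accompany the theorem.
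\end{abstract}

\section{Introduction}

Graph convolutional networks \citep{kipf} alternate linear aggregation with a nonlinear activation, yet on many node classification tasks the activation can be dropped at little cost \citep{wu}. The main theorem of \citet[Theorem~2]{brown} gives one explanation. If negating all classes and features preserves the data distribution, then a two-layer GCN without bias never has lower cost than its own linearization. If a reflection of the features preserves the distribution, then the linearization loses nothing by ignoring the reflected directions.

The original proof has four lemmas. They rewrite the cost, prove by differentiation that the loss is convex, apply Jensen's inequality for each symmetry, and identify the two averaged models that result. That proof is not long, but most of it can be replaced by a multiplication. Each inequality deletes a summand from the model, and by symmetry the cost does not depend on the sign of that summand. When the costs for the two signs are added, the summand appears only inside a hyperbolic cosine, which is smallest at zero.

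In this paper we: (1) prove the main theorem at full strength by this computation (Theorem~\ref{thm:main} and Appendix~\ref{app:main}), (2) sharpen its two inequalities to identities, and (3) reprove the accompanying one- and two-layer accuracy results, removing the critical-point analysis from the first.

\section{Previous work}

The simplest earlier argument we know for the full theorem is the one \citet{brown} use: average the model over a symmetry, then apply Jensen's inequality. General forms of this principle appear in \citet{chen}, \citet{lyle}, and \citet{beck}. We keep from it the change of variables along the symmetry. A variant observes that the cost is even and convex in an unwanted parameter; \citet{szhang}, for example, remove the intercept from logistic regression in this way. All of these arguments take convexity of the loss as an input.

The proof closest to ours in form is that of \citet[Lemma~3.1]{hajjar}, which concerns the squared loss. They split a two-layer ReLU network into its linear and even parts, expand the square, and integrate away the cross term. \citet{elesedy} also obtain exact gains from symmetry for the squared loss. Our computation can be viewed as a logistic counterpart of that expansion. The splitting itself is well known, and \citet[Theorem~1]{yzhang} state it explicitly. \citet{lyu} use the same property of the activation to show that maximum-margin networks on symmetric, linearly separable data are linear.

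Our formula for the gap does not involve the labels. This feature of the logistic loss is familiar from the decompositions of \citet{patrini} and \citet{wood}. Lastly, Gaussian descriptions of linear graph convolutions, which underlie the accuracy results, are standard; see \citet{baranwal} and \citet{dalle}.

\section{Background}

We recall the setting of \citet{brown}.

\subsection{Random graph models}

A \emph{2-class attributed random graph model} is a probability space $(\Omega,P)$ whose points are tuples $x=(G,i,v,X)$. Here $G$ is a graph with a marked node $i$, and each node $k$ has a class $v_k\in\{-1,1\}$ and a feature vector $X(k)\in\R^{m_{\mathrm{feat}}}$. For a subspace $S$ of the feature space, let $P_S$ be the orthogonal projection onto $S$ and let $R_S=2P_S-I$. Define the involutions
\[
-x=(G,i,-v,-X),\qquad R_S(x)=(G,i,v,R_S\circ X).
\]
We call $\Omega$ \emph{class-symmetric about the origin} if the first preserves $P$, and \emph{symmetric about $S$} if the second does.

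The accuracy results concern a particular example, the contextual stochastic block model (cSBM) of \citet{deshpande}. It has two classes of $n/2$ nodes. Edges appear independently, with probability $\pin$ within a class and $\pout$ between classes. The features are $X(k)=v_k\mu m+z_k$, where $\mu\ge0$, $m$ is a unit vector, and the $z_k\sim N(0,\tau^2I)$, with $\tau>0$, are independent of one another and of $(G,v)$.

\subsection{Graph neural networks}

A \emph{linear aggregator without bias} $\phi$ assigns to each graph $G$ an additive map $\phi_G$ from node features to node features. In particular, $\phi_G(-X)=-\phi_G(X)$. Take two such aggregators $\phi$ and $\phi'$, the latter with scalar output, and let $\sigma(z)=\max(z,0)$ act entrywise. The \emph{two-layer generalized GCN without bias}, its linearization, and its projected linearization are
\begin{align*}
y(x)&=\phi'_G\bigl(\sigma(\phi_GX)\bigr)(i),\\
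L[y](x)&=\tfrac12\,\phi'_G(\phi_GX)(i),\\
P_S[L[y]](x)&=\tfrac12\,\phi'_G\bigl(\phi_G(P_SX)\bigr)(i).
\end{align*}
A model is a measurable function $h:\Omega\to\R$. It assigns probability $1/(1+e^{\mp h})$ to the class $\pm1$, so its \emph{cost}, the expected negative log-likelihood of the true class, is
\[
C(h)=\E\log\bigl(1+e^{-v_ih}\bigr)\in[0,\infty].
\]
Its \emph{accuracy} is $P(v_ih>0)$.

\section{Theoretical results}

The theorems are numbered as in \citet{brown}. Theorem~\ref{thm:main} is the main one, and its proof is independent of the other two. We write $A$ for the adjacency matrix without self-loops and $\Phi$ for the standard normal distribution function. The marked node has $\nin$ neighbors in its own class and $\nout$ in the other.

\subsection{Accuracy of single-layer GCNs}

\begin{theorem}\label{thm:one}
On the cSBM, consider the model $(AXW)_i$, where the vector $W\ne0$ makes angle $\theta$ with $m$.
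\begin{enumerate}
\item The output is $v_i\mu(\nin-\nout)\,m\cdot W+\sum_k A_{ik}\,z_k\cdot W$.
\item Given $v_i$, $\nin$, and $\nout$, with $\nin+\nout>0$, the accuracy is
\[
\frac12+\frac12\erf\left(\frac{\mu(\nin-\nout)\cos\theta}{\tau\sqrt{2(\nin+\nout)}}\right).
\]
\item Averaged over independent counts $\nin\sim\Bin(n/2,\pin)$ and $\nout\sim\Bin(n/2,\pout)$, the accuracy is maximized at $\theta=0$ if $\pin>\pout$, and at $\theta=\pi$ if $\pin<\pout$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

\begin{remark}
Part three is the statement established in the appendix of \citet{brown}; their main text interchanges the two angles. The binomial law is also theirs. It slightly idealizes the balanced cSBM, in which $i$ has only $n/2-1$ possible neighbors in its own class. The distinction can matter: for $n=2$ every neighbor has the opposite class, whatever $\pin$ may be.
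\end{remark}

\subsection{Analysis of two-layer GCNs}

\begin{theorem}[\citealp{brown}]\label{thm:main}
Let $y$ be a two-layer generalized GCN without bias on a 2-class attributed random graph model $\Omega$.
\begin{enumerate}
\item If $\Omega$ is class-symmetric about the origin, then $C(L[y])\le C(y)$.
\item If $\Omega$ is symmetric about $S$, then $C(P_S[L[y]])\le C(L[y])$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}. Each part has the form $C(f)\le C(f+g)$ with $C(f+g)=C(f-g)$, and we add these two equal costs.
\end{proof}

\begin{remark}\label{rem:gap}
The proof also gives the size of the gap. In either part, let $f$ be the model on the left and $f+g$ the model on the right. Then
\begin{equation}\label{eq:gap}
C(f+g)=C(f)+\frac12\,\E\log\frac{\cosh f+\cosh g}{\cosh f+1}.
\end{equation}
Hence, when $C(f)<\infty$, the inequality is strict unless the two models agree almost surely.
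\end{remark}

\begin{remark}
The only estimate in the proof is
\begin{equation}\label{eq:scalar}
(1+e^{-a-b})(1+e^{-a+b})\ge(1+e^{-a})^2,\qquad a,b\in\R.
\end{equation}
Any proof of Theorem~\ref{thm:main} must establish at least this much. Indeed, take a single node with uniformly random class $v_i$ and feature $X=v_i$, and set $\phi(X)=(X,-X)$ and $\phi'(u_1,u_2)=(a+b)u_1-(a-b)u_2$. Then $v_iy=a+v_ib$ and $v_iL[y]=a$, so part one is exactly \eqref{eq:scalar}.

Inequality \eqref{eq:scalar} is equivalent to midpoint convexity of the logistic loss. The simplification is that it becomes visible on multiplying out, so no convexity theory is needed and no averaged model has to be computed. This step is specific to the cost in the theorem, whereas the argument by Jensen's inequality also adapts to other convex losses.
\end{remark}

For aggregation by neighborhood sums with self-loops and $S=\R m$, the projected linearization has the form
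\begin{equation}\label{eq:linear}
K\sum_k\bigl((A+I)^2\bigr)_{ik}\,X(k)\cdot m,\qquad K\in\R.
\end{equation}
The last theorem computes its accuracy on large sparse graphs.

\begin{theorem}\label{thm:two}
Fix $K\ne0$ and $\din,\dout\ge0$, and let $\pin=2\din/n$ and $\pout=2\dout/n$. As $n\to\infty$, the accuracy of \eqref{eq:linear} on the cSBM converges to
\[
\sum_{a,b,a',b'\ge0}Q(a,b,a',b')\,
\Phi\left(\sgn(K)\frac{\mu}{\tau}\,
\frac{1+3a-b+a'-b'}{\sqrt{(1+a+b)^2+4(a+b)+a'+b'}}\right),
\]
where $p(k,t)=e^{-t}t^k/k!$ and
\[
Q(a,b,a',b')=p(a,\din)\,p(b,\dout)\,p(a',a\din+b\dout)\,p(b',a\dout+b\din).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\begin{remark}
The statement in \citet{brown} prints an activation inside the linear model, but their proof treats \eqref{eq:linear} in the limit above. We follow their count of walks and add a justification of the limit.
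\end{remark}

\section{Reproducibility statement}

The appendices contain complete proofs, and none relies on a result from the papers cited. The proof of Theorem~\ref{thm:two} uses two textbook limit theorems, which are stated where they are applied. There are no numerical experiments.

\appendix

\section{Analysis of one-layer GCNs}\label{app:one}

We prove Theorem~\ref{thm:one}.

\subsection{Accuracy given the graph}

Part one follows by substituting $X(k)=v_k\mu m+z_k$. For part two, take any weights $w_k$ that are determined by $(G,i)$ and are not all zero. Given $(G,i,v)$, the variable $v_i\sum_kw_kX(k)\cdot W$ is Gaussian with mean $\mu\|W\|\cos\theta\sum_kw_kv_iv_k$ and variance $\tau^2\|W\|^2\sum_kw_k^2$. It is therefore positive with probability
\begin{equation}\label{eq:gauss}
\Phi\left(\frac{\mu\cos\theta}{\tau}\,\frac{\sum_kw_kv_iv_k}{\sqrt{\sum_kw_k^2}}\right).
\end{equation}
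Now set $w_k=A_{ik}$ and use $\Phi(t)=\frac12+\frac12\erf(t/\sqrt2)$.

\subsection{The best direction}

Let $q(a,b)$ be the probability that $(\nin,\nout)=(a,b)$ under the law in part three. Like \citet{brown}, we pair $(a,b)$ with $(b,a)$, but we do so in the accuracy itself rather than in its first and second derivatives. An isolated node has output zero for every $W$, and $\erf$ is odd. So, up to a constant independent of $\theta$, the accuracy is
\[
\frac12\sum_{0\le b<a\le n/2}\bigl(q(a,b)-q(b,a)\bigr)
\erf\left(\frac{\mu(a-b)\cos\theta}{\tau\sqrt{2(a+b)}}\right).
\]
By the binomial formula, $q(a,b)-q(b,a)$ is a nonnegative multiple of
\[
\bigl(\pin(1-\pout)\bigr)^{a-b}-\bigl(\pout(1-\pin)\bigr)^{a-b},
\]
which has the sign of $\pin-\pout$. Every summand is thus nondecreasing in $\cos\theta$ if $\pin>\pout$, and nonincreasing if $\pin<\pout$. \qed

\section{Analysis of two-layer GCNs}

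\subsection{Proof that linear models are optimal}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $2\sigma(z)=z+|z|$ and the aggregators are additive,
\[
y=L[y]+\tfrac12\phi'_G\bigl(|\phi_GX|\bigr)(i),\qquad
L[y]=P_S[L[y]]+\tfrac12\phi'_G\bigl(\phi_G(X-P_SX)\bigr)(i),
\]
with the absolute value taken entrywise. Write $f+g$ for the first sum in part one and for the second sum in part two. In part one, negation changes the signs of $v_i$ and $f$ and fixes $g$. In part two, reflection fixes $v_i$ and $f$ and changes the sign of $g$. Either way, a map preserving $P$ turns $v_i(f+g)$ into $v_i(f-g)$, so $C(f+g)=C(f-g)$. Adding these two costs and using $\cosh g\ge1$ gives
\begin{align*}
2C(f+g)&=\E\log\Bigl[\bigl(1+e^{-v_i(f+g)}\bigr)\bigl(1+e^{-v_i(f-g)}\bigr)\Bigr]\\
&=\E\log\bigl(1+2e^{-v_if}\cosh g+e^{-2v_if}\bigr)\\
&\ge\E\log\Bigl[\bigl(1+e^{-v_if}\bigr)^2\Bigr]=2C(f).
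\end{align*}
All integrands are nonnegative, so infinite costs are allowed.
\end{proof}

To obtain \eqref{eq:gap} in Remark~\ref{rem:gap}, note that the arguments of the last two logarithms equal $2e^{-v_if}(\cosh f+\cosh g)$ and $2e^{-v_if}(\cosh f+1)$, and take their ratio.

\subsection{Accuracy of the linear model}\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $a$ and $b$ count the neighbors of $i$ in its own class and in the other class. Let $a'$ and $b'$ be the corresponding counts at distance two. With $\rho=\max(\pin,\pout)$, the probability that $i$ lies on a cycle of length three or four is at most $n^2\rho^3+n^3\rho^4=O(1/n)$.

Outside this event, the weight $w_k=((A+I)^2)_{ik}$ equals $1+a+b$ at $i$, $2$ at each neighbor, $1$ at distance two, and $0$ elsewhere. Hence
\[
\sum_kw_kv_iv_k=1+3a-b+a'-b',\qquad
\sum_kw_k^2=(1+a+b)^2+4(a+b)+a'+b',
\]
and \eqref{eq:gauss} with $W=Km$ gives the factor $\Phi(\cdots)$ in the theorem.

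The counts $a\sim\Bin(n/2-1,\pin)$ and $b\sim\Bin(n/2,\pout)$ are independent. Given the neighbors of $i$, the remaining nodes attach to them independently. So $a'$ and $b'$ are conditionally independent, with
\begin{align*}
a'&\sim\Bin\bigl(n/2-1-a,\ 1-(1-\pin)^a(1-\pout)^b\bigr),\\
b'&\sim\Bin\bigl(n/2-b,\ 1-(1-\pout)^a(1-\pin)^b\bigr).
\end{align*}
Poisson's limit theorem says that the mass of $\Bin(N,r)$ at $k$ tends to $p(k,t)$ when $N\to\infty$ and $Nr\to t$. The joint mass function of $(a,b,a',b')$ therefore converges pointwise to $Q$. By Scheff\'e's lemma, pointwise convergence of probability mass functions to a probability mass function implies convergence of the expectation of every bounded function. Applying this to the factor $\Phi(\cdots)$ completes the proof.
\end{proof}

\end{document}
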